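\documentclass{elsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Task}{Task}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par}
\def\Tr{\operatorname{Tr}}
\def\rank{\operatorname{rank}}
\def\Disc{\mathcal{V}}
\def\UE{\textsf{$\eta$-UE}}

\begin{document}

\begin{frontmatter}

\title{On positive definite invariant $\beta$-ensembles and the Dyson indices $\beta=2/m$.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conjugation by a Haar unitary turns the circular $\beta$-ensemble into an
invariant $N\times N$ matrix model for every $\beta>-2/N$. We prove that
this model is positive definite, meaning that all its character averages
are non-negative, exactly when $\beta\le 2/(N-1)$ or $\beta=2/m$ for a
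positive integer $m$. For $\beta\ge0$ these are the indices at which a
certain spherical representation of $GL_N(\mathbb{C})$ is unitary. At
$\beta=2/m$ the model has the same non-vanishing character averages as a
superposition of $m$ independent CUE spectra of nearly equal sizes. On
Hermitian matrices, the discriminant raised to the power $\beta/2-1$ is
positive definite for every $N$ if $\beta=0$ or $\beta=2/m$. For any other
$\beta>0$ this fails for all large $N$, and then no mixture of centred
Gaussian $N\times N$ Hermitian matrices has the $\beta$-Hermite spectrum.
We also obtain the Jack limit of Haglund's Schur positivity conjecture for
all rectangular shapes.
\end{abstract}

\end{frontmatter}

\section{Introduction.}

In Dyson's classification \cite{Dyson}, the exponent $\beta$ of the
Vandermonde factor is fixed by the symmetry group and equals $1$, $2$ or
$4$. Other values are reached by sparse matrix models \cite{DE,KN} and by
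invariant ones \cite{VM,ABG}. Vivo and Majumdar \cite{VM} built invariant
models from powers of the discriminant
\begin{equation}
 \Disc(X)=\prod_{j<k}|\lambda_j-\lambda_k|^2 ,
\end{equation}
where the $\lambda_j$ are the eigenvalues of $X$. Their Gaussian \UE{} is
the law on $N\times N$ Hermitian matrices with density
\begin{equation}\label{etaUE}
 \mathbf{P}_\eta(X)\propto e^{-\frac12\Tr X^2}\,\Disc(X)^{-\eta},
 \qquad \beta=2-2\eta .
\end{equation}
Its eigenvalues form the $\beta$-Hermite ensemble. They solved the case
$N=2$ and observed that at $\eta=1/2$ a complex ensemble has the spectrum
of the GOE. They named this \emph{spectral twinning}, suggested that it
might have a group-theoretical origin, and left the matter open.

Equality of spectra is by itself no restriction, since any spectrum can be
conjugated by a Haar unitary. However, the twins that come from a classical
symmetry have a further property: their Fourier transform is non-negative.
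In this paper we find the Dyson indices that have this property in every
dimension. Besides $\beta=0,1,2$ there are infinitely many others, namely
\[
 \beta=\tfrac23,\ \tfrac24,\ \tfrac25,\ \ldots ,
\]
and they are accounted for by the unitary representations of
$GL_N(\mathbb{C})$. The question has a circular and a Hermitian form, which
we describe in turn. Throughout, $N\ge2$ and
\[
 \theta=\beta/2=1-\eta .
\]

\subsection{Spectral twinning and characters.}

The \emph{circular} \UE{} is the probability measure on $U(N)$ whose
density with respect to Haar measure is proportional to $\Disc(U)^{-\eta}$.
It exists for $\beta>-2/N$, and its eigenvalues form the circular
$\beta$-ensemble. We write $\langle\,\cdot\,\rangle_\beta$ for its averages.
The density is a positive definite function on the group precisely when
\begin{equation}\label{PD}
 \langle\chi_V\rangle_\beta\ge0
 \quad\text{for every irreducible representation $V$ of $U(N)$,}
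\end{equation}
where $\chi_V$ is the character.

Condition \eqref{PD} holds for the spectrum of a Haar element of any closed
subgroup $L\subset U(N)$, because the average of $\chi_V$ is then the
dimension of the space $V^L$ of fixed vectors. This covers $\beta=2$ and
$\beta=0$. For $\beta=1$ it follows from Schur orthogonality applied to
$UU^{T}$. We are led to the following problem.

\begin{Task}
For each $N$, find all $\beta$ for which the circular \UE{} is positive
definite, and identify the group structure responsible for it.
\end{Task}

Let $\rho=(\frac{N-1}2,\frac{N-3}2,\ldots,-\frac{N-1}2)$. Let $J(\nu)$ be
the irreducible spherical representation of $GL_N(\mathbb{C})$ with
parameter $\nu$, normalized so that $J(\rho)$ is trivial (see subsection
\ref{reps}).

\begin{Theorem}\label{thm1}
Let $\beta>-2/N$. The $N\times N$ circular \UE{} is positive definite if
and only if $\beta$ belongs to
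\begin{equation}
 \mathcal{W}_N=\Big(-\frac2N,\ \frac2{N-1}\Big]\cup
 \Big\{\frac2m:\ m=1,\ldots,N-1\Big\}.
\end{equation}
For $\beta\ge0$ this happens if and only if $J(\theta\rho)$ is unitary.
\end{Theorem}

At the discrete points a subgroup of $U(N)$ decides which averages vanish.

\begin{Theorem}\label{thm2}
Let $m\ge1$ be an integer. Write $N=n_1+\cdots+n_m$ with every $n_i$ equal
to $\lfloor N/m\rfloor$ or $\lceil N/m\rceil$, and let
$L=U(n_1)\times\cdots\times U(n_m)$, empty blocks being omitted. For every
irreducible representation $V$ of $U(N)$,
\begin{equation}
 \langle\chi_V\rangle_{2/m}=0\ \text{ if }V^L=0,\qquad
 0<\langle\chi_V\rangle_{2/m}\le\dim V^L\ \text{ if }V^L\ne0 .
\end{equation}
\end{Theorem}

Thus the average of a continuous positive definite class function at
$\beta=2/m$ lies between its CUE average and its average over $m$
superposed independent CUE spectra.

Parameter sets made of an interval and finitely many points are familiar
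from the Gindikin--Wallach theorem on powers of the determinant \cite{FK}.
R\"osler and Voit found that such a set restricts positive formulas between
Bessel functions of type B with different parameters \cite{RV}. The values
$\theta=1/m$ also occur in the unitarity problem for rational Cherednik
algebras \cite{ES} and in Forrester's decimation identities
\cite{Forrester}.

The closest earlier work is in algebraic combinatorics. Haglund conjectured
that the Macdonald polynomials $J_\mu(q,q^m)/(1-q)^{|\mu|}$ have Schur
coefficients in $\mathbb{N}[q]$. Special cases were proved by Yoo
\cite{Yoo} and Bhattacharya \cite{Bhatt}, and the Jack limit $q\to1$ is
studied in \cite{AHW}. The non-negativity in Theorem \ref{thm2} is
equivalent to that limit for rectangular $\mu$ (subsection \ref{jack}). To
our knowledge this case had not been proved.

\subsection{Gaussian crossover models.}

Many models of intermediate level statistics are Gaussian, possibly after
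conditioning on a random covariance \cite{RP,PM,MNS}. We call a random
Hermitian matrix a \emph{Gaussian mixture} if its law is a mixture of
centred Gaussian laws, with arbitrary and possibly degenerate covariances.
Its characteristic function $\mathbb{E}\,e^{i\Tr AX}$ is then positive.

For $\beta=0,1,2$ the ensemble \eqref{etaUE} is of this kind. It is the law
of $X=PG$, where $G$ is a GUE matrix and $P$ projects onto the diagonal,
the real symmetric or all Hermitian matrices in a Haar random basis. The
remainder $Y=G-PG$ satisfies
\begin{equation}\label{complement}
 \mathbb{E}\,e^{i\Tr AY}=e^{-\frac12\Tr A^2}\ \mathbb{E}\,e^{\Tr AX}
\end{equation}
for all Hermitian $A$. For general $\beta$, we say that \eqref{etaUE}
\emph{has a complement} if some random Hermitian matrix $Y$ satisfies
\eqref{complement}. The complement generalizes the imaginary part of a GUE
matrix.

\begin{Task}
Find the indices $\beta\ge0$ for which, in arbitrarily large dimension, the
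Gaussian \UE{} has a non-negative characteristic function or a complement.
\end{Task}

\begin{Theorem}\label{thm3}
For fixed $N$ and $\beta\ge0$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\Disc^{-\eta}$ is a positive definite distribution on the
$N\times N$ Hermitian matrices;
\item[(b)] the characteristic function of \eqref{etaUE} is non-negative;
\item[(c)] the ensemble \eqref{etaUE} has a complement.
\end{enumerate}
They hold when $\beta\in\mathcal{W}_N$. In particular they hold for every
$N$ if $\beta=0$ or $2/\beta$ is an integer. For every other $\beta>0$ they
fail for $N=\lfloor2/\beta\rfloor+2$ and for all sufficiently large $N$.
\end{Theorem}

\subsection{Plan of the paper.}

Section \ref{model} expresses each character average as the trace of an
explicit finite matrix. Section \ref{first} treats the first task: it
proves Theorems \ref{thm1} and \ref{thm2} and gives the application to Jack
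polynomials. Section \ref{second} treats the second task and its
consequence for Gaussian mixtures. Extensions and open questions are
collected in Section \ref{general}, and Section \ref{concl} summarizes. One
explicit computation is placed in the Appendix.

\section{Main idea and the model.}\label{model}

We start from the matrix model of Killip and Nenciu and write it as a
product of independent $SU(2)$ rotations. The law of each rotation turns
out to be the kernel of an intertwining operator for $SL_2(\mathbb{C})$.
The averaged product is then a quotient of two invariant Hermitian forms,
one for $GL_N(\mathbb{C})$ and one for $GL_{N-1}(\mathbb{C})$. At
$\beta=2/m$ both forms are positive, although the individual factors need
not be.

Let $T\subset U(N)$ be the diagonal torus, and let $SU(2)_j$ be the copy of
$SU(2)$ acting on the coordinates $j,j+1$. For $b>0$ define a probability
measure on $SU(2)_j$ by
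\begin{equation}\label{sigma}
 \sigma_{j,b}(du)=b\,|u_{21}|^{2b-2}\,du .
\end{equation}
Here $du$ is Haar measure and $u_{21}$ is the lower left entry of the
$2\times2$ block. Under $\sigma_{j,b}$ the variable $x=|u_{21}|^2$ has
density $bx^{b-1}$ on $[0,1]$. The measure is invariant under inversion and
under conjugation by $T$.

\begin{Lemma}\label{KNlemma}
Let $\theta>0$. Let $t,u_1,\ldots,u_{N-1}$ be independent, with $t$ uniform
on $T$ and $u_j\sim\sigma_{j,j\theta}$. The eigenvalues of
$U=t\,u_1\cdots u_{N-1}$ form the circular $\beta$-ensemble.
\end{Lemma}

\begin{Proof}
The theorem of Killip and Nenciu \cite{KN} is the following. Let
$\alpha_0,\ldots,\alpha_{N-1}$ be independent and rotation invariant, with
$|\alpha_{N-1}|=1$. Suppose that for $1\le j<N$ the variable
$1-|\alpha_{j-1}|^2$ has density $bx^{b-1}$ with $b=(N-j)\theta$. Then the
atoms of the measure with these Verblunsky coefficients form the circular
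$\beta$-ensemble.

Reversing the order of the coordinates turns $U^{-1}$ into
$H=v_1\cdots v_{N-1}t'$. The factors are independent, with
$v_j\sim\sigma_{j,(N-j)\theta}$ and $t'$ uniform on $T$. The matrix $H$ is
upper Hessenberg, and its subdiagonal entries are almost surely non-zero.
Hence the monic orthogonal polynomials of its spectral measure at $e_1$ are
the characteristic polynomials of its leading submatrices. It follows that
$\bar\alpha_{j-1}$ is $(-1)^{j+1}$ times the leading $j\times j$ minor.

For $i\ne j$ the matrix $v_i$ fixes $e_1\wedge\cdots\wedge e_j$. The minor
therefore equals $(v_j)_{11}t'_1\cdots t'_j$ for $j<N$, and
$t'_1\cdots t'_N$ for $j=N$. The $N$ products $t'_1\cdots t'_j$ are
independent uniform phases, so the $\alpha_j$ have the required law.
Finally, the circular $\beta$-ensemble is invariant under inversion.
\end{Proof}

Let $(\pi,V)$ be a finite-dimensional unitary representation of $U(N)$. The
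operator $\int\pi(u)\,\sigma_{j,b}(du)$ is a self-adjoint contraction that
commutes with $\pi(T)$. Denote by $A_j(b)$ its restriction to the zero
weight space $V^T$.

Decompose $V^T$ according to the spin $l=0,1,2,\ldots$ under $SU(2)_j$. The
diagonal matrix element of a zero weight vector of spin $l$ is the Legendre
polynomial $P_l(1-2x)$. So $A_j(b)$ acts on the spin $l$ part by the scalar
\begin{equation}\label{eig}
 \int_0^1P_l(1-2x)\,b\,x^{b-1}dx=\prod_{i=1}^l\frac{i-b}{i+b}.
\end{equation}
We use the right-hand side to define $A_j(b)$ for all $b>-1$. These
operators are self-adjoint, and $A_i(b)$ commutes with $A_j(b')$ when
$|i-j|\ge2$.

\begin{Proposition}\label{traceformula}
For all $\beta>-2/N$,
\begin{equation}\label{trace}
 \langle\chi_V\rangle_\beta=
 \Tr_{V^T}\big[A_1(\theta)\,A_2(2\theta)\cdots A_{N-1}((N-1)\theta)\big].
\end{equation}
\end{Proposition}

\begin{Proof}
For $\theta>0$, take the expectation of $\pi(U)$ in Lemma \ref{KNlemma} and
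use that $\mathbb{E}\,\pi(t)$ is the projection onto $V^T$. Both sides of
\eqref{trace} are real analytic in $\theta\in(-1/N,\infty)$, so the
identity holds on that whole interval.
\end{Proof}

\section{First Task: the circular ensemble.}\label{first}

\subsection{A lemma on traces.}

When $j\theta>1$ the scalars \eqref{eig} can be negative, so the sign of
\eqref{trace} is not apparent. We compare the product with a longer one.

\begin{Lemma}\label{stair}
Let $A_1,\ldots,A_{N-1}$ be self-adjoint operators on a finite-dimensional
Hilbert space, with $A_iA_j=A_jA_i$ for $|i-j|\ge2$. Put $C_1=B_0=B_1=1$
and
\begin{equation}\label{BC}
 C_n=A_1A_2\cdots A_{n-1},\qquad B_n=C_nC_{n-1}\cdots C_2
 \qquad(2\le n\le N).
\end{equation}
Count eigenvalues with their algebraic multiplicity.
\begin{enumerate}
\item[(i)] Every $B_n$ is self-adjoint. If all $A_j>0$, then all $B_n>0$.
\item[(ii)] $C_N$ has at most $\rank B_N$ non-zero eigenvalues.
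\item[(iii)] If $B_{N-1}\ge0$ and $B_N\ge0$, then $C_N$ has exactly
$\rank B_N$ non-zero eigenvalues, and they are all positive.
\end{enumerate}
\end{Lemma}

\begin{Proof}
(i) Suppose $B_{n-1}$ and $B_n$ are self-adjoint. From $B_n=C_nB_{n-1}$ we
get $B_n=B_{n-1}C_n^*$, and therefore
\[
 B_{n+1}=C_nA_nB_n=C_n\,(A_nB_{n-1})\,C_n^* .
\]
The operator $B_{n-1}$ involves only $A_1,\ldots,A_{n-2}$, so it commutes
with $A_n$. Both assertions follow by induction.

(ii) We claim that for $1\le k\le N-1$,
\[
 C_N^{\,k}=C_NC_{N-1}\cdots C_{N-k+1}\,Z_k ,
\]
where $Z_k$ is a product of operators $A_j$ with $j\ge N-k+1$. This holds
for $k=1$ with $Z_1=1$. To pass from $k$ to $k+1$, multiply on the right by
$C_N=C_{N-k}\,A_{N-k}\cdots A_{N-1}$ and note that $C_{N-k}$ commutes with
$Z_k$. At $k=N-1$ we obtain
\begin{equation}\label{nil}
 C_N^{\,N-1}=B_NZ_{N-1},
\end{equation}
which implies (ii).

(iii) Let $R$ be the range of $B_{N-1}$. Since $B_N=B_{N-1}C_N^*$, the
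range of $B_N$ lies in $R$. Since $B_N=C_NB_{N-1}$, it follows that $C_N$
maps $R$ into itself. By \eqref{nil}, $C_N$ is nilpotent on the quotient by
$R$. Its non-zero eigenvalues are therefore those of its restriction to
$R$.

Let $S>0$ be the restriction of $B_{N-1}$ to $R$. On $R$ we have
$C_N=B_NS^{-1}$, which is similar to $S^{-1/2}B_NS^{-1/2}\ge0$. This
operator has the same rank as $B_N$, because $B_N$ is self-adjoint with
range in $R$.
\end{Proof}

From now on $A_j=A_j(j\theta)$, acting on $V^T$. Proposition
\ref{traceformula} then reads $\langle\chi_V\rangle_\beta=\Tr C_N$.

\subsection{Spherical representations of $GL_N(\mathbb{C})$.}\label{reps}

For $\nu\in\mathbb{R}^N$, let $I(\nu)$ be obtained by normalized induction
from the character $\prod_j|g_{jj}|^{2\nu_j}$ of the upper triangular
subgroup. We realize it on functions on $U(N)/T$. Its unique irreducible
constituent with a $U(N)$-fixed vector is $J(\nu)$. We use two known
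results.

\medskip\noindent
\textbf{Intertwining operators} (\cite{Knapp}, Chapters VII and XVI). If
$b=\nu_j-\nu_{j+1}>0$, the standard intertwining operator that exchanges
$\nu_j$ and $\nu_{j+1}$, normalized to fix the constants, is
\begin{equation}\label{KS}
 f\longmapsto\int f(\,\cdot\,u)\,\sigma_{j,b}(du).
\end{equation}
This is the usual integral over a root subgroup $\{z\in\mathbb{C}\}$ in the
compact picture. Its weight is $(1+|z|^2)^{-1-b}d^2z$, while
$|u_{21}|^2=(1+|z|^2)^{-1}$ and Haar measure corresponds to
$(1+|z|^2)^{-2}d^2z$.

Let $\nu_1>\cdots>\nu_N$. Composing these operators along any reduced word
for the order-reversing permutation gives the \emph{long operator}
$\mathcal{B}(\nu)$, whose image is $J(\nu)$. If also
$\nu_j=-\nu_{N+1-j}$ for all $j$, then
$\langle\mathcal{B}(\nu)f,f\rangle_{L^2}$ defines the invariant Hermitian
form on $J(\nu)$. In that case $J(\nu)$ is unitary if and only if
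$\mathcal{B}(\nu)\ge0$.

\medskip\noindent
\textbf{The unitary dual} (Stein \cite{Stein}, Vogan \cite{Vogan}). Call
\[
 \big(c+\tfrac{n-1}2,\ c+\tfrac{n-3}2,\ \ldots,\ c-\tfrac{n-1}2\big)
\]
a \emph{string} of length $n$ and centre $c$. For real $\nu$, the
representation $J(\nu)$ is unitary if and only if the entries of $\nu$ can
be split into strings such that:
\begin{itemize}
\item all centres lie in $(-\frac12,\frac12)$;
\item the strings with non-zero centre come in pairs of equal length and
opposite centres.
\end{itemize}
Let $n_i$ and $c_i$ be the lengths and centres in such a splitting. Then
the representation parabolically induced from the character
$\prod_i|\det g_i|^{2c_i}$ of $\prod_iGL_{n_i}(\mathbb{C})$ is irreducible
and equals $J(\nu)$.

\medskip
The next lemma connects these results with our model.

\begin{Lemma}\label{long}
Let $\theta>0$ and let $V$ be irreducible. On the functions
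$k\mapsto\langle\pi(k)v,w\rangle$ with $v\in V^T$ and $w\in V$, the operator
$\mathcal{B}(\theta\rho)$ acts by $v\mapsto B_Nv$. In particular,
$\rank B_N$ is the multiplicity of $V^*$ in $J(\theta\rho)$.
\end{Lemma}

\begin{Proof}
The operator \eqref{KS} acts by $v\mapsto A_j(b)v$. Put $\nu=\theta\rho$.
By induction, the reversal of the first $n-1$ entries of $\nu$ acts by
$B_{n-1}$, and it leaves the order $\nu_{n-1},\ldots,\nu_1,\nu_n$. Now move
$\nu_n$ to the front. At the positions $j,j+1$ it crosses $\nu_{n-j}$, and
$\nu_{n-j}-\nu_n=j\theta$. These crossings occur for $j=n-1,\ldots,1$, so
together they act by $C_n$. The resulting word is reduced, and it acts by
$C_nB_{n-1}=B_n$.
\end{Proof}

\subsection{The indices $\beta=2/m$.}

\begin{Proof}[Proof of Theorem \ref{thm2}]
Write $N=pm+s$ with $0\le s<m$, and split the entries $\rho_j/m$ according
to the residue $i\in\{1,\ldots,m\}$ of $j$ modulo $m$. Each non-empty class
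is a string. Its length and centre are
\begin{align*}
 n_i&=p+1, & c_i&=\frac{s+1-2i}{2m} && (1\le i\le s),\\
 n_i&=p,   & c_i&=\frac{m+s+1-2i}{2m} && (s<i\le m).
\end{align*}
In each line the centres are symmetric about $0$, and
$|c_i|\le\frac{m-1}{2m}<\frac12$. Hence $J(\rho/m)$ is unitary, and its
restriction to $U(N)$ is the space of functions on $U(N)/L$. Lemma
\ref{long} and Frobenius reciprocity give
\[
 B_N\ge0,\qquad \rank B_N=\dim (V^*)^L=\dim V^L .
\]

The same argument applies to $GL_{N-1}(\mathbb{C})$ and to each irreducible
component of $V$ under $U(N-1)$. It shows that $B_{N-1}\ge0$ on the vectors
fixed by the torus of $U(N-1)$, and hence on $V^T$.

By Lemma \ref{stair}(iii), $C_N$ has exactly $\dim V^L$ non-zero
eigenvalues, all positive. They are at most $1$, because $C_N$ is a product
of contractions. Their sum is $\langle\chi_V\rangle_{2/m}$.
\end{Proof}

\begin{Remark}
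For every $\beta>0$, Lemmas \ref{stair}(ii) and \ref{long} show that
$|\langle\chi_V\rangle_\beta|$ is at most the multiplicity of $V^*$ in
$J(\theta\rho)$. This representation therefore imposes a selection rule on
the circular $\beta$-ensemble even when it is not unitary.
\end{Remark}

\subsection{The remaining indices.}

\begin{Proof}[Proof of Theorem \ref{thm1}]
If $-1/N<\theta<1/(N-1)$, then $|j\theta|<1$ for all $j<N$, so every
$A_j>0$ by \eqref{eig}. Parts (i) and (iii) of Lemma \ref{stair} give
$\Tr C_N\ge0$. The other points of $\mathcal{W}_N$ are covered by Theorem
\ref{thm2}.

For the converse, let $1\le n\le N-1$ and let $V_n$ have highest weight
$(n,0,\ldots,0,-1,\ldots,-1)$, with $n$ entries equal to $-1$. In Appendix
\ref{app} we compute
\begin{equation}\label{hook}
 \langle\chi_{V_n}\rangle_\beta=\binom{N-1}{n}
 \prod_{j=1}^{n}\frac{1-j\theta}{1+(N-j)\theta}.
\end{equation}
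If $\beta\notin\mathcal{W}_N$, then $0<1/\theta<N-1$ and $1/\theta$ is not
an integer. Take $n=\lfloor1/\theta\rfloor+1\le N-1$. Exactly one factor in
\eqref{hook} is negative and none vanishes, so \eqref{PD} fails.

It remains to compare with unitarity. For $0\le\theta<1/(N-1)$ the entries
of $\nu=\theta\rho$ lie in $(-\frac12,\frac12)$. They form admissible
strings of length one, so $J(\nu)$ is unitary. The case $\theta=1/m$ was
treated above. Conversely, suppose that $\theta\ge1/(N-1)$ and that
$J(\nu)$ is unitary. The largest entry $\nu_1\ge\frac12$ must then begin a
string of length at least two. So $\nu_1-1$ is an entry of $\nu$, and
$1/\theta$ is an integer.
\end{Proof}

\subsection{Rectangular Jack polynomials.}\label{jack}

Let $P^{(\alpha)}_\mu$ be the monic Jack symmetric function and $s_\mu$ the
Schur function \cite{Mac}. We write $(N^r)$ for the partition with $r$ rows
of length $N$.

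\begin{Corollary}\label{corjack}
For all integers $m,r\ge1$, the function $P^{(1/m)}_{(N^r)}$ is Schur
positive. With $n_1,\ldots,n_m$ as in Theorem \ref{thm2}, it contains
exactly the same Schur functions as the product
$s_{(n_1^r)}\cdots s_{(n_m^r)}$. Each of its coefficients is at most the
corresponding coefficient of that product.
\end{Corollary}

\begin{Proof}
The dual Cauchy identities (\cite{Mac}, Chapters I and VI) read
\[
 \prod_i\det(1+x_iU)=\sum_\mu P^{(1/\theta)}_\mu(U)\,P^{(\theta)}_{\mu'}(x)
 =\sum_\kappa s_\kappa(U)\,s_{\kappa'}(x).
\]
The $P^{(1/\theta)}_\mu(U)$ are orthogonal for
$\langle\,\cdot\,\rangle_\beta$, and
$P^{(1/\theta)}_{(r^N)}(U)=(\det U)^r$. Multiplying by $(\det U)^{-r}$ and
averaging gives
\[
 P^{(\theta)}_{(N^r)}=\sum_\kappa
 \big\langle s_\kappa(U)(\det U)^{-r}\big\rangle_\beta\ s_{\kappa'} .
\]
Averaging over Haar measure on $L$ instead gives $\prod_is_{(n_i^r)}$, with
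coefficients $\dim V^L$. Each non-zero $s_\kappa(U)(\det U)^{-r}$ is an
irreducible character $\chi_V$, so Theorem \ref{thm2} applies term by term.
\end{Proof}

\section{Second Task: the Hermitian ensemble.}\label{second}

In this section $\beta\ge0$, $f=\Disc^{-\eta}$ and
$g(X)=e^{-\frac12\Tr X^2}$. The function $f$ is locally integrable and
homogeneous, so it is a tempered distribution. By the Bochner--Schwartz
theorem, (a) means that $\hat f$ is a positive tempered measure. The first
three subsections prove Theorem \ref{thm3}.

\subsection{Equivalence of the three conditions.}

Up to a positive constant, the Fourier transform of $fg$ is $\hat f*g$.
Hence (a) implies (b). The converse is the case $W=g$ of the next lemma.

\begin{Lemma}\label{scale}
Let $W$ be continuous at $0$, with $W(0)>0$. If $fW$ is integrable and has
a non-negative Fourier transform, then (a) holds.
\end{Lemma}

\begin{Proof}
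By homogeneity, $f(X)W(\varepsilon X)$ is positive definite for every
$\varepsilon>0$. It converges to $W(0)f$ in $L^1_{\mathrm{loc}}$ as
$\varepsilon\to0$.
\end{Proof}

Completing the square shows that the right-hand side of \eqref{complement}
is a positive multiple of $(f*g)(A)$. It equals $1$ at $A=0$. It is
therefore a characteristic function exactly when $\hat fg$ is a finite
positive measure, which is the case exactly when $\hat f\ge0$. Thus (a) and
(c) are equivalent.

\subsection{From the circle to the line.}

Let $\beta\in\mathcal{W}_N$, and let $\phi$ be a smooth compactly supported
function on Hermitian matrices. For small $\varepsilon$ define
$\phi_\varepsilon$ on $U(N)$ by $\phi_\varepsilon(e^{i\varepsilon X})=\phi(X)$
near the identity, and by $0$ elsewhere. Theorem \ref{thm1} gives
\[
 \int\Disc(U)^{-\eta}\,\psi_\varepsilon(U)\,dU\ge0,\qquad
 \psi_\varepsilon(U)=\int\phi_\varepsilon(Uk)\,
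 \overline{\phi_\varepsilon(k)}\,dk .
\]
On bounded sets,
$e^{i\varepsilon X}e^{i\varepsilon X'}=e^{i\varepsilon(X+X'+O(\varepsilon))}$.
So in exponential coordinates the functions
$\varepsilon^{-N^2}\psi_\varepsilon(e^{i\varepsilon X})$ are supported in a
fixed ball, and they converge uniformly to a positive multiple of
$\int\phi(X+X')\overline{\phi(X')}\,dX'$. Uniformly on that ball,
\[
 \Disc(e^{i\varepsilon X})=\varepsilon^{N(N-1)}\,\Disc(X)\,(1+o(1)),
\]
and Haar measure is a constant multiple of $\varepsilon^{N^2}(1+o(1))\,dX$.
Dividing by a power of $\varepsilon$ and letting $\varepsilon\to0$ yields
\[
 \iint f(X)\,\phi(X+X')\,\overline{\phi(X')}\,dX\,dX'\ge0 ,
\]
which is (a).

\subsection{Clusters of eigenvalues.}\label{cluster}

Now let $\theta>0$, with $1/\theta$ not an integer. We test (b) against a
function that draws a definite number of eigenvalues to the origin.

\begin{Lemma}\label{parity}
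Let $a\ge1$ be an integer such that $a/\theta$ is not an integer, and put
$n=\lceil a/\theta\rceil$. If $r=N-n$ is positive and odd, then (b) fails.
\end{Lemma}

\begin{Proof}
For $\varepsilon>0$ and $\tau\in\mathbb{R}$ let
\begin{equation}\label{test}
 \Phi(X)=e^{i\tau\Tr X}\,\det(1-iX/\varepsilon)^{-a}\,
 \det(1+iX/\varepsilon)^{-a-1}.
\end{equation}
This is the characteristic function of
\[
 \tau I+\varepsilon^{-1}\Big(\sum_{l=1}^{a}v_lv_l^*
 -\sum_{l=1}^{a+1}w_lw_l^*\Big),
\]
where the $v_l$ and $w_l$ are independent standard complex Gaussian
vectors. If (b) holds, Fubini's theorem gives $\mathbb{E}\,\Phi(X)\ge0$
under \eqref{etaUE}.

Write this average as an integral over eigenvalues ordered by modulus,
$|\lambda_1|\le\cdots\le|\lambda_N|$, and substitute
$\lambda_j=\varepsilon y_j$ for $j\le n$. In this order the Vandermonde
determinant satisfies
$|\Delta(\lambda)|^{2\theta}\le C\prod_j|\lambda_j|^{2(j-1)\theta}$. After
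division by $\varepsilon^{\,n+n(n-1)\theta+(2a+1)r}$, the integrand is
bounded by a constant times
\[
 \prod_{j\le n}\frac{|y_j|^{2(j-1)\theta}}{(1+y_j^2)^{a+1/2}}\
 \prod_{j>n}|\lambda_j|^{2(j-1)\theta-2a-1}e^{-\lambda_j^2/2}.
\]
This is integrable because $(n-1)\theta<a<n\theta$. By dominated
convergence, the rescaled average tends to a positive multiple of
$S\cdot F(\tau)$ as $\varepsilon\to0$, where
\begin{align*}
 S&=\int_{\mathbb{R}^n}|\Delta(y)|^{2\theta}
 \prod_{j=1}^n(1-iy_j)^{-a}(1+iy_j)^{-a-1}\,dy,\\
 F(\tau)&=\int_{\mathbb{R}^r}|\Delta(\lambda)|^{2\theta}
 \prod_{j=1}^r\frac{|\lambda_j|^{2n\theta-2a}}{i\lambda_j}\,
 e^{i\tau\lambda_j-\lambda_j^2/2}\,d\lambda .
\end{align*}
The Cauchy form of Selberg's integral \cite{FW} applies since
$(n-1)\theta<a$. It gives $S$ as a positive constant times
\[
 \prod_{j=0}^{n-1}
 \frac{\Gamma(2a-(n-1+j)\theta)\,\Gamma(1+(j+1)\theta)}
 {\Gamma(a-j\theta)\,\Gamma(a+1-j\theta)\,\Gamma(1+\theta)}>0 .
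\]
So (b) implies $F(\tau)\ge0$ for all real $\tau$. As $r$ is odd, the
substitution $\lambda\to-\lambda$ gives $F(-\tau)=-F(\tau)$. The entire
function $F$ would therefore vanish identically.

Consider, however, $i^rF(-i\xi)$ as $\xi\to+\infty$. The region where all
$\lambda_j>0$ contributes at least $\xi^{-C}e^{r\xi^2/2}$. The rest
contributes $O(\xi^{C}e^{(r-1)\xi^2/2})$. Hence $F$ is not identically
zero, a contradiction.
\end{Proof}

The choice $a=1$ shows that (b) fails for $N=\lfloor1/\theta\rfloor+2$.
Modulo $2$, the number $1/\theta$ lies in one of the intervals $(0,1)$ and
$(1,2)$, and $-1/\theta$ lies in the other. The positive multiples of
$1/\theta$ come arbitrarily close to $-1/\theta$ modulo $2$. So there are
admissible values of $a$ with $\lceil a/\theta\rceil$ of either parity, and
Lemma \ref{parity} covers all large $N$. This completes the proof of
Theorem \ref{thm3}.

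\subsection{Gaussian mixtures.}

\begin{Corollary}\label{mix}
Let $\beta>0$, with $2/\beta$ not an integer. Let
$N=\lfloor2/\beta\rfloor+2$, or let $N$ be sufficiently large in terms of
$\beta$. Then no $N\times N$ Hermitian Gaussian mixture has an eigenvalue
density of the form $W(\lambda)|\Delta(\lambda)|^\beta$ with $W$ symmetric,
and continuous and positive at the origin. By contrast, for
$N\le\lfloor2/\beta\rfloor+1$ the Gaussian \UE{} is a Gaussian mixture.
\end{Corollary}

\begin{Proof}
Conjugating such a mixture by an independent Haar unitary gives a Gaussian
mixture with density proportional to $fW$. Its characteristic function is
positive. Lemma \ref{scale} then gives (a), contradicting Theorem
\ref{thm3}.

For the last assertion we use the tridiagonal model of \cite{DE}. Its
entries are independent, its diagonal is standard Gaussian, and its
off-diagonal entries have squared moduli $\mathrm{Gamma}(j\theta,1)$ for
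$1\le j<N$. Their phases do not affect the spectrum. Here $j\theta<1$, so
such an entry can be taken to be a standard complex Gaussian multiplied by
the square root of an independent $\mathrm{Beta}(j\theta,1-j\theta)$
variable. Haar conjugation now gives \eqref{etaUE}.
\end{Proof}

In particular, the $2\times2$ Gaussian ensembles of \cite{VM} with
$0\le\beta\le2$ are all Gaussian mixtures. The whole range $1<\beta<2$ is
already excluded at $N=3$.

\section{Generalizations.}\label{general}

\subsection{Real symmetric matrices.}

On real symmetric matrices, \eqref{test} is a characteristic function for
every $a\in\{\frac12,1,\frac32,\ldots\}$. To see this, use $2a$ and $2a+2$
real Gaussian vectors. The rest of subsection \ref{cluster} involves only
the eigenvalues and applies unchanged. So if $\beta>0$ and $1/\beta$ is not
an integer, the orthogonally invariant model with $\beta$-Hermite spectrum
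has a characteristic function that takes negative values for all large $N$.
We expect non-negativity at $\beta=1/m$, but we have no analogue of
\eqref{trace} in this class.

\subsection{Finite sizes and mixtures at $\beta=2/m$.}

Theorem \ref{thm1} is exact for each $N$. Theorem \ref{thm3} is exact for
fixed $\beta$ and large $N$, and we have not determined the Hermitian
positivity set for every individual $N$. Also, positive definiteness is
only a necessary condition for being a Gaussian mixture. We do not know
whether \eqref{etaUE} is a Gaussian mixture when $\beta=2/m$, $m\ge3$ and
$N\ge m+2$.

\subsection{Other shapes.}

Corollary \ref{corjack} comes from pairing characters with powers of the
determinant. Pairing them with arbitrary Jack polynomials would lead to the
full Jack limit of Haglund's conjecture. Our argument does not reach
non-rectangular shapes or $q\ne1$.

\section{Conclusions.}\label{concl}

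Table \ref{tab} compares the Dyson indices $\beta\ge0$ in the unitary
class.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\beta$ & \textbf{Circular} & \textbf{Hermitian} & \textbf{Subgroup} &
\textbf{Mixture}\\
\hline\hline
$2$ & Y & Y & $U(N)$ & Y\\
\hline
$1$ & Y & Y & $U(n_1)\times U(n_2)$ & Y\\
\hline
$2/m$, $m\ge3$ & Y & Y & $U(n_1)\times\cdots\times U(n_m)$ & open\\
\hline
$0$ & Y & Y & $T$ & Y\\
\hline
any other & N & N & -- & N\\
\hline
\end{tabular}
\end{center}
\caption{For fixed $\beta$ and large $N$: positive definiteness of the
circular and of the Gaussian \UE{}, the subgroup that determines the
non-zero character averages, and whether the Gaussian \UE{} is a Gaussian
mixture.}\label{tab}
\end{table}

We have shown the following.
\begin{enumerate}
\item Each Dyson index $\beta>0$ corresponds to the spherical
representation $J(\beta\rho/2)$ of $GL_N(\mathbb{C})$. The invariant
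circular ensemble is positive definite exactly when this representation is
unitary.
\item The indices $\beta\ge0$ with this property in every dimension are $0$
and $2/m$, in both the circular and the Hermitian setting. The twinning
with the GOE observed in \cite{VM} is the case $m=2$.
\item At $\beta=2/m$ the circular ensemble has the same non-vanishing
character averages as $m$ superposed CUE spectra of nearly equal sizes, and
the Hermitian ensemble has a complement.
\item For all other $\beta>0$ and large $N$, no mixture of centred Gaussian
$N\times N$ Hermitian matrices has the $\beta$-Hermite spectrum.
\end{enumerate}

\appendix
\section{Characters with $N$ boxes.}\label{app}

The formula below is equivalent to the known Schur expansion of one-row
Jack polynomials \cite{Mac}. We derive it from \eqref{trace}.

Let $\kappa$ be a partition of $N$, and let $V$ have character
$s_\kappa(U)/\det U$. Then $V^T$ is the weight space $(1,\ldots,1)$ of the
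polynomial representation with character $s_\kappa$. By Schur--Weyl
duality, permutation matrices act on this weight space by the irreducible
representation of the symmetric group with character $\zeta^\kappa$ and
dimension $d_\kappa$.

Under $SU(2)_j$ only the spins $0$ and $1$ occur in it. The transposition
$\tau_j=(j,j+1)$ acts on these two parts by $-1$ and $+1$ respectively. By
\eqref{eig}, $A_j(b)=(1-b\tau_j)/(1+b)$. Hence
\[
 \langle\chi_V\rangle_\beta\prod_{j=1}^{N-1}(1+j\theta)
 =\sum_{E\subset\{1,\ldots,N-1\}}(-\theta)^{|E|}
 \Big(\prod_{j\in E}j\Big)\ \zeta^\kappa\Big(\prod_{j\in E}\tau_j\Big).
\]
The cycles of $\prod_{j\in E}\tau_j$ are the intervals obtained by cutting
$\{1,\ldots,N\}$ after each $j\notin E$.

There are exactly $\prod_{j\in E}j$ orderings of $1,\ldots,N$ in which the
entries that are not left-to-right maxima occupy the positions $j+1$,
$j\in E$. Cutting an ordering before each left-to-right maximum, and
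reading the pieces as cycles, is a bijection onto the symmetric group. The
sum above is therefore
\[
 \sum_{w}(-\theta)^{N-\mathrm{cyc}(w)}\,\zeta^\kappa(w)
 =d_\kappa\prod_{(i,j)\in\kappa}\big(1-(j-i)\theta\big),
\]
where $\mathrm{cyc}(w)$ is the number of cycles of $w$, and we used the
classical content formula (\cite{Mac}, Chapter I). Thus
\begin{equation}
 \Big\langle\frac{s_\kappa(U)}{\det U}\Big\rangle_\beta
 =d_\kappa\,\frac{\prod_{(i,j)\in\kappa}\big(1-(j-i)\theta\big)}
 {\prod_{j=1}^{N-1}(1+j\theta)} .
\end{equation}
For the hook $\kappa=(n+1,1^{N-1-n})$ we have $V=V_n$ and
$d_\kappa=\binom{N-1}{n}$, which gives \eqref{hook}.

\end{document}
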